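# EXACT CONVERGENCE RATES AND BOUNDARY CONSTANTS FOR REGULARIZED SOLUTIONS OF ABEL'S EQUATION

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Method of regularization, Abel's equation, rates of convergence, boundary effects, Wiener–Hopf factorization, stereology.

## SUMMARY

A function is estimated from noisy values of its fractional integral of order $0<\alpha<1$ by least squares, with a penalty on the $k$th derivative and with or without boundary conditions. For locally balanced designs and small smoothing parameter, we find the worst-case mean squared error over Sobolev balls, up to constant factors, in a range of Sobolev norms. The bandwidth must be at least the mesh of the design, unless the design points are well separated. The rate improves with smoothness up to order $k+\frac12$, where a logarithm appears, and then saturates. This sharpens a theorem of Nychka and Cox, disproves the bound they conjectured, and supplies the correct one.

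For smoother functions, uncorrelated errors and a continuous positive design density, we also find the leading term of the error. The bias comes from two different boundary layers, whose constants we compute in closed form. The result is applied to particle size distributions.

## 1. Introduction.

Many indirect measurements, among them the sizes of particles seen in plane sections, lead to data

$$y_i=(Kg)(u_i)+\varepsilon_i,\quad 1\le i\le n,\qquad (Kg)(u)=\frac1{\Gamma(\alpha)}\int_u^1(x-u)^{\alpha-1}g(x)\,dx .$$

Here $0<\alpha<1$, the points $u_i\in[0,1]$ are known, and $\alpha=\frac12$ is Abel's equation. Fix an integer $k\ge1$ and let $\lambda>0$. The method of regularization (MOR) estimate $\hat g$ minimizes

$$\frac1n\sum_{i=1}^n\{y_i-(Kv)(u_i)\}^2+\lambda\int_0^1(v^{(k)})^2 \tag{1.1}$$

over $v\in\mathcal X$. The *free* estimator has $\mathcal X=W_2^k$. The *constrained* estimator has $\mathcal X=W^k_{2,BC}$, the subspace on which $v(1)=\dots=v^{(k-1)}(1)=0$.

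Nychka and Cox (1989), henceforth NC, treated the constrained estimator with $k=2$, $\alpha=\frac12$. (We refer to the manuscript version of their paper. The factor $1/\Gamma(\alpha)$, absent there, only rescales $\lambda$ and the noise.) For small $\lambda$, their Theorem 1.1 gives

$$E\|K(\hat g-g)\|^2_{W_2^{2\rho}}\lesssim\lambda^{t-\rho}\|g\|^2_{W_2^{2t}}+s_n\lambda^{-(\rho+1/4)},\qquad g\in W^{2t}_{2,BC}, \tag{1.2}$$

for $\rho\in\{0,\frac12,1\}$, $t\in\{\frac12,1\}$, $t\ge\rho$. Here $s_n$ is the noise level in Assumption I below. Their proof requires $d_n\lambda^{-(\rho+4)/6}\to0$, where $d_n$ is the Kolmogorov distance of the design from its limit; see their (5.7), which their (1.8) appears to misprint. They conjectured that the boundary conditions are unnecessary and that the two exponents can be replaced by $t-\rho+\frac14$ and $-(\rho+\frac15)$.

General rate theorems were obtained by Cox (1988), Lukas (1988), Bissantz et al. (2007), and Rastogi and Mathé (2020). They express smoothness through source conditions or a Hilbert scale. Deterministic error bounds are given by Natterer (1984) and by Krebs, Louis and Wendland (2009), and for Abel operators by Gorenflo and Yamamoto (1999) and Della Valle and Pouchol (2021). Rice and Rosenblatt (1983) discovered that the boundary dominates the bias of cubic smoothing splines and of a regularized deconvolution. For related effects in kernel interpolation, see Karvonen, Santin and Wenzel (2025). Our aim is to determine the error of (1.1) itself, including the contribution of the boundary.

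Put $m=k+\alpha$ and $\gamma=\pi/(2m)$. We write $\|\cdot\|$ for the $L_2$ norm, $\langle\eta,\zeta\rangle_n=n^{-1}\sum\eta_i\zeta_i$, and $F_n$ for the empirical measure of the design. The symbols $\lesssim$ and $\asymp$ denote one-sided and two-sided bounds up to constant factors. For real $s\ge0$, $W_2^s$ consists of restrictions of functions in $H^s(\mathbb R)$, with the quotient norm.

The true function lies in a space $\mathcal G^s$ with norm $\|\cdot\|_s$, where $s\ge0$ and $s>\frac12-\alpha$. For the free estimator, $\mathcal G^s=W_2^s$. For the constrained estimator and $s\le k$, we restrict only those functions in $H^s(\mathbb R)$ that vanish on $(1,\infty)$; for integer $s$ this gives $W^s_{2,BC}$. For the constrained estimator and $s>k$, $\mathcal G^s=W_2^s\cap W^k_{2,BC}$.

A *loss of order $\beta$* is either of the following norms:

- $\|e\|_*=\|e\|_{W_2^r}$, with $0\le r\le\min(s,k)$ and $\beta=r+\alpha$;
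- $\|e\|_*=\|Ke\|_{W_2^\beta}$, with $0\le\beta\le\min(s,k)+\alpha$, and also $\beta<\alpha+\frac12$ for the free estimator.

The first theorem uses two assumptions, in which $c>0$ is fixed.

**I.** *$E\varepsilon=0$, and $c\,s_n\|\eta\|_n^2\le E\langle\varepsilon,\eta\rangle_n^2\le c^{-1}s_n\|\eta\|_n^2$ for all $\eta\in\mathbb R^n$.*

**II.** *For some $\delta>0$, every closed interval $J\subseteq[0,1]$ of length $\delta$ has $c\delta\le F_n(J)\le\delta/c$.*

No limiting design is needed. The design assumption of NC implies II with $\delta\asymp d_n$.

**Theorem 1.1.** *Assume I and II. Suppose that either $\lambda\ge\delta^{2m}$, or the points $u_1,\dots,u_n,1$ are at mutual distance at least $c\delta$. Put $h=\max(\lambda^{1/(2m)},\delta)$. There is $h_0>0$ such that, for $h\le h_0$ and all $M\ge0$,*

$$\sup_{\|g\|_s\le M}E\|\hat g-g\|_*^2\asymp M^2h^{-2\beta}\omega_s(h)+s_nh^{-2\beta-1},$$

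*where*

$$\omega_s(h)=\begin{cases}h^{2(s+\alpha)},&s<k+\frac12,\\ h^{2m+1}\log(1/h),&s=k+\frac12,\\ h^{2m+1},&s>k+\frac12.\end{cases}$$

*The constants and $h_0$ depend only on $\alpha,k,s,c$ and the loss. For the free estimator, $g\in W_2^1$ and $\beta\ge\alpha+\frac12$, one has $E\|K(\hat g-g)\|^2_{W_2^\beta}=\infty$.*

**Remarks.** In the setting of (1.2), the worst-case risk over the unit ball is of exact order

$$\lambda^{\frac45(t-\rho+\frac14)}+s_n\lambda^{-\frac45(\rho+\frac14)}\qquad\text{for small }\lambda\gtrsim d_n^5 .$$

The best value is $s_n^{(4t-4\rho+1)/(4t+2)}$ when the design admits the balancing $\lambda$, whereas (1.2) gives $s_n^{(4t-4\rho)/(4t+1)}$. The conjectured bias exponent is too large by the factor $\frac54$. The boundary conditions can be dropped for $\rho<\frac12$ and cannot be dropped for $\rho\ge\frac12$.

The cutoff $d_n^5$ replaces $d_n^{6/(\rho+4)}$. It cannot be lowered, since for equally spaced points the theorem shows that the order of the worst-case bias is unchanged below it.

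For the leading term we use the following assumptions, as $n\to\infty$ and $h=\lambda^{1/(2m)}\to0$.

**III.** *The errors are uncorrelated with mean zero, and $\operatorname{Var}\varepsilon_i=ns_n\{\sigma^2(u_i)+o(1)\}$ uniformly in $i$, with $\sigma^2$ continuous.*

**IV.** *There is a distribution $F$ with continuous positive density $f$ on $[0,1]$ such that $|F_n(J)-F(J)|=o(h)$ uniformly over intervals of length at most $h$.*

For such $F$, the condition $d_n=o(h)$ suffices. Let $h(u)=\{\lambda/f(u)\}^{1/(2m)}$, the analogue of the local bandwidth of Silverman (1984).

**Theorem 1.2.** *Assume III and IV. Let $\|e\|_*$ be $\|Ke\|$, with $\beta=0$, or $\|e^{(r)}\|$ for an integer $0\le r\le k$, with $\beta=r+\alpha$.*

(a) *The variance is*

$$E\|\hat g-E\hat g\|_*^2=s_nV_\beta\int_0^1\frac{\sigma^2(u)}{f(u)}h(u)^{-2\beta-1}du+o(s_nh^{-2\beta-1}),\qquad V_\beta=\frac{2m-2\beta-1}{4m^2\sin(2\beta+1)\gamma}.$$

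(b) *Let $0\le j<k$ and $g\in\mathcal G^s$ with $s>k+j+\frac12$. Suppose that $g^{(k+i)}$, $0\le i<j$, vanish at $0$ and, for the free estimator, also at $1$. (For $j=0$ this is no condition.) With $\nu=2(m+j-\beta)+1$,*

$$\|E\hat g-g\|_*^2=A_0\,g^{(k+j)}(0)^2h(0)^\nu+A_1\,g^{(k+j)}(1)^2h(1)^\nu+o(h^\nu).$$

*The constants $A_0,A_1>0$ depend only on $\alpha,k,j,\beta$. The second term is absent for the constrained estimator.*

(c) *Let $\alpha=\frac12$ and $g\in\mathcal X\cap C^\infty[0,1]$, and suppose the vanishing condition in (b) holds with $j=k$. If $g^{(2k)}(0)\neq0$, then*

$$\|K(E\hat g-g)\|^2\sim\frac{g^{(2k)}(0)^2}{\pi f(0)^2}\,\lambda^2\log\frac1h .$$

*Otherwise $\|K(E\hat g-g)\|^2=\lambda^2\{\|\psi/f\|^2+o(1)\}$, where $\psi(u)=\pi^{-1/2}\int_0^u(u-x)^{-1/2}g^{(2k+1)}(x)\,dx$.*

For Abel's kernel, (b) and (c) give the leading term of the predictive bias for every smooth $g\in\mathcal X$ with $g^{(k)}\not\equiv0$. With $k=2$ and $s_n=1/n$, balancing against the variance yields one of exactly four orders:

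$$n^{-6/7},\qquad n^{-8/9},\qquad n^{-10/11}(\log n)^{1/11},\qquad n^{-10/11}.$$

**Theorem 1.3.** *Let $c_0=1$ and $c_j=\prod_{l=1}^j\cot l\gamma$.*

(a) *For the loss $\|Ke\|$,*

$$A_0=\frac{(2j+1)c_j^2}{2m\sin(2j+1)\gamma},\qquad A_1=\frac{(2j+1)\sin(2j+1)\gamma}{2m\,c_j^2}\prod_{\substack{0\le i<k\\ i\ne j}}\frac{\sin^2(i+j+1)\gamma}{\sin^2(i-j)\gamma}.$$

*In particular, for $j=0$, $A_0=1/(2m\sin\gamma)$ and $A_1=A_0\cos^2\alpha\gamma$.*

(b) *For the loss $\|e\|$ and $j=0$,*

$$A_0=\frac{c_k^2-1/(2m)}{\sin(2k+1)\gamma},$$

*extended by continuity to $\alpha=\frac12$, and $A_1$ is the finite sum (5.4).*

The exponents in Theorem 1.1 for $s\le k$ are those that Hilbert scale theory predicts. To our knowledge, the following are new for Abel's equation: the two-sided result down to the sharp cutoff, with and without boundary conditions; the behavior for $s\ge k+\frac12$; and Theorems 1.2 and 1.3. We do not treat data-driven choices of $\lambda$.

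Section 2 collects inequalities for the rescaled estimator, and Section 3 proves Theorem 1.1. Section 4 constructs the boundary layers, and Section 5 proves Theorems 1.2 and 1.3. Section 6 treats stereology.

## 2. Inequalities for MOR estimators.

Assume the design conditions of Theorem 1.1. Put

$$L=1/h,\qquad t=(1-u)/h,\qquad v_h(t)=h^\alpha v(1-ht).$$

Then $(Kv)(1-ht)=I^\alpha v_h(t)$, where $I^\alpha$ is fractional integration from $0$. Let $\mu$ give mass $(nh)^{-1}$ to each $t_i=(1-u_i)/h$, and let $\theta=\lambda h^{-2m}\le1$. Divided by $h$, the criterion (1.1) becomes

$$\|y-I^\alpha v\|_\mu^2+\theta\|v^{(k)}\|^2$$

on $(0,L)$. We keep the symbol $\mathcal X$ for the rescaled space and write $\mathcal Ty$ for the minimizer. Define

$$\mathcal A(v,z)=\langle I^\alpha v,I^\alpha z\rangle_\mu+\theta\langle v^{(k)},z^{(k)}\rangle,\qquad \|v\|_E^2=\|I^\alpha v\|^2+\|v^{(k)}\|^2 .$$

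Let $\|\cdot\|_{*,L}$ be the loss formed on $(0,L)$ with $I^\alpha$ in place of $K$. Scaling gives

$$\|e\|_*^2\le h^{1-2\beta}\|e_h\|_{*,L}^2, \tag{2.1}$$

with equality for the losses of Theorem 1.2.

Fix $\tau\le s+\alpha$ with $\frac12<\tau<\min(1,\alpha+\frac12)$. By II, $\mu$ is bounded on unit intervals. Sobolev's inequality on each such interval gives

$$\|Y\|_\infty+\|Y\|_\mu\lesssim\|Y\|_{W_2^\tau(0,L)} . \tag{2.2}$$

We use the transform $\int e^{-pt}v(t)\,dt$, with $p$ imaginary, and identify multipliers with their operators. Let $D^\beta=p^\beta$ and $D_-^\beta=(-p)^\beta$. A multiplier that is analytic and of polynomial growth in $\operatorname{Re}p>0$ is causal: its output up to time $t$ depends only on its input up to time $t$.

Fix an integer $N>2m+1$ and put

$$T(p)=\{1-(1+p)^{-N}\}^N .$$

This multiplier is causal and bounded. It satisfies $T=O(|p|^N)$ at $0$ and $1-T=O(|p|^{-N})$ at $\infty$. For $i<k$, let $w_i$ be the function on $(0,\infty)$ with transform $Tp^{-i-1}$. It is a polynomial times $e^{-t}$, with $w_i^{(l)}(0)=\delta_{il}$ for $l<k$. Also $I^\alpha w_i\in H^\beta(\mathbb R)$ for $\beta<\alpha+\frac12$.

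**Lemma 2.1.** *Let $L\ge1$ and $v\in W_2^k(0,L)$. There is $Z\in H^m(\mathbb R)$, vanishing for $t<0$, such that on $(0,L)$*

$$v=D^\alpha Z+\sum_{i<k}v^{(i)}(0)w_i,\qquad \|Z\|_{H^m}+\sum_{i<k}|v^{(i)}(0)|\lesssim\|v\|_E .$$

*Consequently, for $v\in\mathcal X$,*

$$\|v\|_{W_2^k}+\|I^\alpha v\|_{W_2^\tau}+\|v\|_{*,L}\lesssim\|v\|_E .$$

*All constants are independent of $L$.*

**Proof.** Write $v=v_1+I^kv^{(k)}$, where $v_1$ is the Taylor polynomial at $0$. Then $\|I^\alpha v_1\|_{L_2(0,1)}\lesssim\|v\|_E$. Since $I^\alpha$ is injective on polynomials, this bounds the initial values.

The function $v_0=v-\sum v^{(i)}(0)w_i$ has zero initial values and $\|v_0\|_E\lesssim\|v\|_E$. Put

$$Z=(1-T)\big[1_{(0,L)}I^\alpha v_0\big]+Tp^{-m}\big[1_{(0,L)}v_0^{(k)}\big].$$

Both multipliers are $O((1+|p|)^{-m})$, so $\|Z\|_{H^m}\lesssim\|v\|_E$. Since $I^mv_0^{(k)}=I^\alpha v_0$, causality gives $Z=I^\alpha v_0$ on $(0,L)$.

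The last assertion follows from the regularity of the $w_i$, which are absent in the constrained case. Q.E.D.

The next lemma is a sampling inequality of the kind used by Utreras (1988) and by Krebs, Louis and Wendland (2009).

**Lemma 2.2.** *If $h_0$ is small enough, then $\|v\|_E^2\asymp\|I^\alpha v\|_\mu^2+\|v^{(k)}\|^2$ on $\mathcal X$. In particular, $\hat g$ exists and is unique.*

**Proof.** One direction follows from (2.2) and Lemma 2.1. For the other, first rescale by $\delta/\eta$ instead of $h$, with $\eta$ a small constant. Cut the interval into pieces $J$ of length between $\eta$ and $2\eta$. By II, each closed piece has $\mu(J)\gtrsim\eta$. The oscillation of $Y=I^\alpha v$ on $J$ is at most $C\eta^{\tau-1/2}|Y|_{\tau,J}$, where $|\cdot|_{\tau,J}$ is the Slobodeckij seminorm. Summing and using Lemma 2.1,

$$\|Y\|^2\le C\|Y\|_\mu^2+C\eta^{2\tau}\big(\|Y\|^2+\|v^{(k)}\|^2\big).$$

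Choose $\eta$ so that the second occurrence of $\|Y\|^2$ can be absorbed. In the original variables the result is

$$\|Kv\|^2\lesssim\|Kv\|_n^2+\delta^{2m}\|v^{(k)}\|^2 .$$

This suffices because $\delta\le h$. Q.E.D.

**Lemma 2.3.** (i) *For $v\in\mathcal X$, the bias $b=\mathcal TI^\alpha v-v$ satisfies*

$$\mathcal A(b,z)=-\theta\langle v^{(k)},z^{(k)}\rangle\quad(z\in\mathcal X),\qquad \|b\|_E^2\lesssim|\langle v^{(k)},b^{(k)}\rangle| . \tag{2.3}$$

*In particular, $\|b\|_E\lesssim\|v^{(k)}\|$.*

(ii) *As a map from $(\mathbb R^n,\|\cdot\|_\mu)$ to $(\mathcal X,\|\cdot\|_E)$, $\mathcal T$ has $\|\mathcal T\|\lesssim1$ and Hilbert–Schmidt norm $\|\mathcal T\|_{HS}^2\lesssim L$.*

**Proof.** The identity in (2.3) is the normal equation. Take $z=b$ and note that $\mathcal A(b,b)\gtrsim\theta\|b\|_E^2$ by Lemma 2.2. This proves (i).

If $\theta=1$, then $\mathcal A$ is uniformly coercive and

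$$\mathcal Ty=(nh)^{-1}\sum_iy_i\kappa_{t_i},\qquad\text{where }\mathcal A(\kappa_t,z)=I^\alpha z(t)\text{ for all }z\in\mathcal X .$$

By (2.2), $\|\kappa_t\|_E\lesssim1$ and $\|\mathcal T\|\lesssim1$. Hence $\|\mathcal T\|_{HS}^2=(nh)^{-1}\sum\|\kappa_{t_i}\|_E^2\lesssim L$.

If $\theta<1$, the points $0,t_1,\dots,t_n$ are $c$-separated and $nh\asymp1$. Interpolate $y$ by a sum $Y$ of disjoint translates of a fixed smooth bump, supported in $(0,\infty)$. Then $v=D^\alpha Y\in\mathcal X$ and $\|v\|_E\lesssim\|y\|_\mu$. Part (i) gives $\|\mathcal T\|\lesssim1$. The rank is at most $n\lesssim L$, which gives the other bound. Q.E.D.

## 3. Convergence rates.

We prove Theorem 1.1. The risk is the squared bias plus the variance. By I, every linear map $\Psi$ from $(\mathbb R^n,\|\cdot\|_\mu)$ into a Hilbert space satisfies

$$E\|\Psi\varepsilon\|^2\asymp(s_n/h)\|\Psi\|_{HS}^2 . \tag{3.1}$$

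With (2.1) and Lemmas 2.1 and 2.3, this bounds the variance by $Cs_nh^{-2\beta-1}$. We now bound the bias for $\|g\|_s\le1$.

*Upper bound for $s\le k$.* Extend $g$ to the line and rescale it, obtaining $G$ with

$$\|D^sG\|\lesssim\Delta:=h^{s+\alpha-1/2}.$$

In the constrained case we take $G=0$ for $t<0$. Note that $\|TG\|_{H^s}\lesssim\Delta$. Put $G_+=1_{(0,\infty)}TG$. On $(0,L)$,

$$g_h=v+e,\qquad v=(1-T)G+(1-T)G_+,\qquad e=TG_+ .$$

Here $v\in\mathcal X$ and $\|v^{(k)}\|\lesssim\Delta$. Since $e=TG-(1-T)G_+$ on $(0,L)$, we also have $\|e\|_{W_2^s}\lesssim\Delta$.

Next, $I^\alpha e=Tp^{-\alpha}G_+$, so

$$\|I^\alpha e\|_{H^{x+\alpha}}\lesssim\|G_+\|_{H^x}\lesssim\Delta .$$

In the constrained case this holds for $0\le x\le s$, because $G_+=TG$. In the free case it holds if also $x<\frac12$, because multiplication by $1_{(0,\infty)}$ is then bounded on $H^x$. Therefore $\|e\|_{*,L}+\|I^\alpha e\|_\mu\lesssim\Delta$.

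The rescaled bias equals $(\mathcal TI^\alpha v-v)+\mathcal TI^\alpha e-e$. Lemma 2.3 and (2.1) give the bound $h^{1-2\beta}\Delta^2=h^{2(s+\alpha-\beta)}$.

*Upper bound for $s>k$.* Let $x=\min(s-k,1)$. Extend $g^{(k)}$ to $H^x(\mathbb R)$ and split it at frequency $1/h$. After rescaling, $g_h^{(k)}=h^m(\phi_1+\phi_2)$, where

$$\|\phi_1'\|^2+\|\phi_2\|^2\lesssim h^{2x-1},\qquad \|\phi_1\|_\infty^2\lesssim\int_0^{1/h}(1+\xi^2)^{-x}d\xi . \tag{3.2}$$

Integrate the term containing $\phi_1$ by parts. Lemma 2.1 controls $z^{(k-1)}$ in $L_2$ and in $L_\infty$, so

$$|\langle g_h^{(k)},z^{(k)}\rangle|^2\lesssim h^{-1}\omega_s(h)\|z\|_E^2 .$$

Now (2.3) and (2.1) give the required bound.

*A device for lower bounds.* For either kind of loss,

$$\|Ke\|_{W_2^\beta(0,1/2)}\lesssim\|e\|_* .$$

To see this for the first kind, split $e$ smoothly into a part vanishing near $1$ and a part supported in $[\frac34,1]$. The second part contributes a smooth function on $(0,\frac12)$. On the first, $K$ acts as convolution with a smoothly truncated kernel whose Fourier transform is $O((1+|\xi|)^{-\alpha})$.

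Rescaling and applying Parseval's identity, we obtain

$$\|e\|_*\gtrsim h^{1/2-\beta}\,\frac{|\langle\eta^{(N)},I^\alpha e_h\rangle|}{\|\eta\|_{H^N}},\qquad 0\ne\eta\in C_c^\infty(L/2,L). \tag{3.3}$$

Fix a nonzero $\eta_0\in C_c^\infty(0,1)$.

*Lower bound for the variance.* Let $Y$ be a linear combination of $\lfloor L/(2\ell)\rfloor$ disjoint translates of $\eta_0^{(N)}(t/\ell)$ supported in $(L/2,L)$. Then $\|D^mY\|\lesssim\ell^{-m}\|Y\|$, by interpolation between integer derivatives. Apply Lemma 2.3(i) to $v=D^\alpha Y$. For a large fixed $\ell$ it gives

$$\|I^\alpha\mathcal TY-Y\|\le\tfrac12\|Y\|,\qquad\text{so}\qquad\langle Y,I^\alpha\mathcal TY\rangle\ge\tfrac12\|Y\|^2 .$$

Moreover $\|Y\|_\mu\lesssim\|Y\|$, and $Y=\eta^{(N)}$ with $\|\eta\|_{H^N}\lesssim\|Y\|$. By (3.3), the map from the data to $\hat g$ has $\gtrsim L$ singular values of size $\gtrsim h^{1/2-\beta}$. Now apply (3.1).

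*Lower bound for the bias, $s<k+\frac12$.* For small $\epsilon$, choose $J=(t_0,t_0+\epsilon)\subset(L-1,L)$ with $\mu(J)\lesssim\epsilon$. Put $Y=\eta_0^{(N)}((t-t_0)/\epsilon)$. Then

$$\|I^\alpha\mathcal TY\|_\infty\lesssim\|Y\|_\mu\lesssim\epsilon^{1/2}.$$

For a sufficiently small fixed $\epsilon$, it follows that $\langle Y,Y-I^\alpha\mathcal TY\rangle\gtrsim1$.

Define $g$ by $g_h=D^\alpha Y$. Then $g\in\mathcal G^s$ and $\|g\|_s\lesssim h^{1/2-\alpha-s}$, while (3.3) gives $\|E\hat g-g\|_*\gtrsim h^{1/2-\beta}$. The ratio is as required.

*Lower bound for the bias, $s\ge k+\frac12$.* Take $g\in W^k_{2,BC}$ with $g_h^{(k)}=\phi$, where

$$\phi(t)=\frac tL\quad(s>k+\tfrac12),\qquad \phi(t)=\frac{\log\{(1+L)/(1+L-t)\}}{\log(1+L)}\quad(s=k+\tfrac12).$$

In the first case $\|g\|_s^2\lesssim h^{-2m}$. In the second, $\|g\|_s^2\lesssim h^{-2m}/\log L$. Indeed, $\log\{(1+h)/(u+h)\}$ is the trace of a radial function on the unit disc whose Dirichlet integral is $O(\log L)$. It therefore suffices to show that $\|E\hat g-g\|_*\gtrsim h^{1/2-\beta}$.

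In both cases $\phi(0)=0$, $\phi(L)=1$, and $\|\phi'\|\to0$ as $L\to\infty$. Hence

$$\langle\phi,z^{(k)}\rangle=z^{(k-1)}(L)+o(1)\|z\|_E .$$

By (2.3), the rescaled bias satisfies $\|b\|_E\lesssim1$ and $\|b\|_E^2\lesssim|b^{(k-1)}(L)|+o(1)$.

Let $Y\ge0$ be a translate of a fixed bump, supported in $(L-2,L-1)$ and avoiding the design points if $\theta<1$. For $z=D^\alpha Y$ we have $|\mathcal A(b,z)|\lesssim\theta\|b\|_E$ and

$$|z^{(k-1)}(L)|=\frac1{|\Gamma(1-m)|}\int(L-t)^{-m}Y(t)\,dt\gtrsim1 .$$

The identity in (2.3) now gives $\|b\|_E\gtrsim1$. Hence $|b^{(k-1)}(L)|\gtrsim1$.

The functional $Z\mapsto D^{m-1}Z(0)$ is bounded on $H^m(\mathbb R)$. By causality it is bounded on $W_2^m(-\infty,0)$. The functionals $\langle\eta^{(N)},\cdot\rangle$ with $\eta\in C_c^\infty(-\infty,0)$ are dense in the dual of this space, since a function annihilated by all of them is a square integrable polynomial.

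Choose a fixed $\eta$ giving a sufficiently close approximation, and translate it by $L$. Decompose $b$ by Lemma 2.1. The terms in $w_i$ contribute $o(1)$ near $L$, so

$$|\langle\eta^{(N)}(\cdot-L),I^\alpha b\rangle|\gtrsim1 .$$

Now (3.3) completes the lower bound.

*Infinite risk.* The free estimator reproduces constants. Thus $\hat g(1)$ is a nonzero linear function of the data and has positive variance. For $e=\hat g-g\in W_2^1$,

$$Ke-e(1)(1-u)^\alpha/\Gamma(\alpha+1)\in W_2^{1+\alpha}.$$

Since $(1-u)^\alpha\notin W_2^{\alpha+1/2}$, the loss is infinite with positive probability. Q.E.D.

## 4. Boundary layers.

The limiting problems at the two ends are of Wiener–Hopf type. We factor their symbol by setting, for $\operatorname{Re}p\ge0$,

$$\log B(p)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=1/2}\frac{\pi p^z\,dz}{2z\cos(\pi z/2)\sin\gamma z}. \tag{4.1}$$

Define

$$a_0=1,\qquad a_l=\frac{c_{l-1}}{\sin l\gamma}\quad(1\le l<2m),\qquad P_{ij}=\frac{c_ic_j}{\sin(i+j+1)\gamma}\quad(i+j+1<2m).$$

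Let $P=(P_{ij})_{0\le i,j<k}$.

For integer $m$, $B$ is the classical Butterworth polynomial, and the $P_{jj}$ are the squares of the sharp constants of Kalyabin (2004). The value $P_{00}=1/\sin\gamma$ also appears in the fractional filtering formula of Chigansky and Kleptsyna (2018), who analyze boundary layers for fractional covariance operators. We derive all the formulas that we need.

**Lemma 4.1.** (i) *$B(p)=p^mB(1/p)$, and $B(p)B(-p)=1+|p|^{2m}$ for imaginary $p$.*

(ii) *For noninteger $x\in(0,2m)$, as $p\to0$ in the closed right half-plane,*

$$B(p)^{\pm1}=\sum_{l<x}a_l(\pm p)^l+O(|p|^x).$$

(iii) *If $i+j+1<2m$, then $\sum_{l=0}^j(-1)^{j-l}a_la_{i+j+1-l}=P_{ij}$.*

**Proof.** The integral (4.1) converges for $|\arg p|<\frac\pi2+\gamma$. The factor multiplying $p^z$ is even in $z$, and the residue at $0$ is $m\log p$. This gives the first identity. Adding the values at $p=\pm\mathrm i\xi$ cancels the cosine and leaves the Mellin integral for $\log(1+|\xi|^{2m})$. This gives the second.

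Moving the contour to $\operatorname{Re}z=x$ yields $\log B=\Lambda+O(|p|^x)$, where

$$\Lambda(p)=\sum_{l<x,\ l\text{ odd}}\frac{(-1)^{(l-1)/2}p^l}{l\sin l\gamma}.$$

Up to this order, $\Lambda(pe^{\mathrm i\gamma})-\Lambda(pe^{-\mathrm i\gamma})=\log\{(1+\mathrm ip)/(1-\mathrm ip)\}$. The coefficients of $e^\Lambda$ therefore obey the recursion $a_l\sin l\gamma=a_{l-1}\cos(l-1)\gamma$. Since $\Lambda$ is odd, (ii) follows.

The addition formula for cotangents gives

$$a_la_{d-l}=P_{d-1-l,\,l}+P_{d-l,\,l-1}\qquad(0\le l<d<2m),$$

with $P_{d,-1}=0$. The sum in (iii) telescopes. Q.E.D.

A bar will denote the substitution $p\mapsto-p$. Let $R$ be a real linear combination of $p^{-k},\dots,p^{k-1}$, and define on the imaginary axis

$$U_R=\frac RB\big\{(1-\bar T)p^m-\bar T\bar p^{\,-m}\big\}.$$

This is bounded at $0$ and is $O(|p|^{k-1-2m})$ at $\infty$. It is therefore the transform of a function in $H^m(\mathbb R)$, also denoted $U_R$. Lemma 4.1(i) gives

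$$U_R=\frac{p^mR}B-\bar T\bar p^{\,-m}\bar BR,\qquad \bar p^{\,m}U_R=-\frac RB+(1-\bar T)\bar BR . \tag{4.2}$$

We use (4.2) together with the Paley–Wiener theorem. A function analytic and $O((1+|p|)^{-1})$ in the right half-plane is the transform of an $L_2$ function supported on $t\ge0$. For the left half-plane, the support is in $t\le0$.

The first layer lies at $t=0$, that is, at $u=1$. For $q=(q_0,\dots,q_{k-1})$ put

$$R_q(p)=\sum_{j<k}q_j\sum_{l\le j}a_lp^{j-l},$$

and let $v_q$ have transform $p^\alpha R_q/B$. Write $\langle\cdot,\cdot\rangle_E$ for the inner product of $\|\cdot\|_E$.

**Lemma 4.2.** *We have $v_q\in W_2^k(0,\infty)$, $I^\alpha v_q\in L_2(0,\infty)$, and $v_q^{(k-1-i)}(0)=q_i$. As $L\to\infty$, uniformly in $z\in W_2^k(0,L)$,*

$$\langle v_q,z\rangle_E=\sum_{i<k}(Pq)_i\,z^{(k-1-i)}(0)+o(1)\|z\|_E .$$

**Proof.** Write $R=R_q$ and $Q=\sum q_jp^j$. Since $p^m/B(p)=1/B(1/p)$, Lemma 4.1(ii) and (iii) give, at infinity,

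$$\frac{p^mR}B=Q+\sum_{i<k}(-1)^{i+1}(Pq)_i\,p^{-i-1}+o(|p|^{-k}). \tag{4.3}$$

Thus $v_q$ has the stated initial values, and $v_q^{(k)}$ has transform $p^mR/B-Q$. Also $I^\alpha v_q$ has transform $R/B$. The integrability assertions follow.

The functions $Q-\bar T\bar p^{\,-m}\bar BR$ and $(1-\bar T)\bar BR$ are analytic and $O((1+|p|)^{-1})$ in the left half-plane. For the first, note that $\bar p^{\,-m}\bar B=B(-1/p)$ has the same expansion at infinity as $1/B(1/p)$. By (4.2), on $t>0$,

$$U_R=v_q^{(k)},\qquad D_-^mU_R=-I^\alpha v_q .$$

By (4.3), $U_R^{(i)}(0)=(-1)^{i+1}(Pq)_i$ for $i<k$.

For $U\in C_c^\infty(-\infty,L)$, integration by parts and Fubini's theorem give

$$\int_0^LUz^{(k)}-\int_0^L(D_-^mU)\,I^\alpha z=\sum_{i<k}(-1)^{i+1}U^{(i)}(0)\,z^{(k-1-i)}(0).$$

Approximate $U_R$ in $H^m(\mathbb R)$ by a compactly supported smooth $U$. By Lemma 2.1, the resulting error is at most $C\|U_R-U\|_{H^m}\|z\|_E$, uniformly in large $L$. Q.E.D.

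We turn to the other end and to the interior. For $j<k$, let

$$U_j=U_R\quad\text{with}\quad R=p^{-j-1}\sum_{l\le j}a_lp^l .$$

Let $\Phi$ have transform $(1+|p|^{2m})^{-1}$. Fix a smooth $\vartheta$ equal to $0$ for $t\le0$ and to $1$ for $t\ge1$.

**Lemma 4.3.** *The following hold uniformly in $z\in W_2^k(0,L)$.*

(i) *If $v=D^\alpha\{\vartheta\,U_j(L-\cdot)\}$ and $L\to\infty$, then $\langle v,z\rangle_E=z^{(k-1-j)}(L)+o(1)\|z\|_E$.*

(ii) *If $v=D^\alpha\{\vartheta\,\Phi(\cdot-t_0)\}$ and $t_0,\,L-t_0\to\infty$, then $\langle v,z\rangle_E=I^\alpha z(t_0)+o(1)\|z\|_E$.*

*In both cases $v\in\mathcal X$, for either estimator.*

**Proof.** The factor $\vartheta$ makes $v$ vanish for $t<0$, so $v\in\mathcal X$. It changes the translated profile by $o(1)$ in $H^m(\mathbb R)$, so it may be ignored in computing $\langle v,z\rangle_E$.

For (i), let $Y$ and $\chi$ have transforms

$$p^mR/B\qquad\text{and}\qquad p^{-j-1}-R/B .$$

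Both are $O((1+|p|)^{-1})$ in the right half-plane, the pole at $0$ being cancelled by Lemma 4.1(ii). The same bound holds in the left half-plane for $\bar T\bar p^{\,-m}\bar BR$ and for $(1-\bar T)\bar BR-p^{-j-1}$. By (4.2), on $t>0$,

$$U_j=Y,\qquad D_-^mU_j=\chi=t^j/j!-I^mY . \tag{4.4}$$

Hence $\chi^{(i)}(0)=\delta_{ij}$ for $i<k$, and $\chi^{(k)}=-I^\alpha Y$. The latter has transform $-p^kR/B$, so $\chi\in W_2^k(0,\infty)$. Integrating by parts $k$ times,

$$\int_0^L\big\{Y(L-t)I^\alpha z(t)+\chi(L-t)z^{(k)}(t)\big\}dt=z^{(k-1-j)}(L)-\sum_{i<k}\chi^{(i)}(L)z^{(k-1-i)}(0).$$

Since $\chi^{(i)}(L)\to0$, Lemma 2.1 gives (i).

For (ii), Parseval's identity on the line gives, for $Z\in H^m(\mathbb R)$,

$$\langle\Phi(\cdot-t_0),Z\rangle+\langle D^m\Phi(\cdot-t_0),D^mZ\rangle=Z(t_0).$$

Apply this to the function $Z$ associated with $z$ in Lemma 2.1. The integrals outside $(0,L)$ and all terms involving the $w_i$ are $o(1)\|z\|_E$. Q.E.D.

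## 5. Exact asymptotics.

Assume III and IV. Then II holds with $\delta=h$ for large $n$, and $\theta=1$. Moreover, uniformly in $Y$ and $Z$,

$$\int YZ\,d\mu-\int_0^LYZ\,f(1-ht)\,dt=o(1)\|Y\|_{W_2^\tau}\|Z\|_{W_2^\tau}. \tag{5.1}$$

To prove this, cut $[0,L]$ into intervals of length between $1$ and $2$. On each, the Hölder norm of $YZ$ of order $\tau-\frac12$ is bounded by the product of the local $W_2^\tau$ norms. Approximate $YZ$ by a step function, apply IV, and sum with the Cauchy–Schwarz inequality.

Near a point $u_0$ we divide (1.1) by $f(u_0)$ and rescale by $h(u_0)$ instead of $h$. The form $\mathcal A$ again has $\theta=1$, and $\mu$ now has masses $\{nh(u_0)f(u_0)\}^{-1}$. All norms change by bounded factors. The density in (5.1) is divided by $f(u_0)$, so it tends to $1$ on bounded neighborhoods of the image of $u_0$.

The profiles of Section 4 are concentrated near that image. Hence Lemmas 4.2 and 4.3 remain true with $\mathcal A$ in place of $\langle\cdot,\cdot\rangle_E$.

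Call $v$ the *representer* of the functional $\mathcal A(v,\cdot)$. By coercivity, the representers of

$$z\mapsto z^{(k-1-j)}(L)\qquad\text{and}\qquad z\mapsto I^\alpha z(t_0)$$

are within $o(1)$ in $\|\cdot\|_E$ of the functions in Lemma 4.3. For the free estimator, the representer of $z\mapsto z^{(k-1-j)}(0)$ is within $o(1)$ of $v_q$, where $Pq=e_j$, the $j$th coordinate vector. The matrix $P$ is positive definite, since taking $z=v_q$ and $L\to\infty$ in Lemma 4.2 gives $q'Pq=\|v_q\|_E^2$.

By Lemma 2.1, the squared losses of these three representers converge, respectively, to

$$A_0=\|D_-^\beta U_j\|^2_{L_2(0,\infty)},\qquad V_\beta=\frac1{2\pi}\int\frac{|\xi|^{2\beta}d\xi}{(1+|\xi|^{2m})^2},\qquad A_1=\|v_q\|_{*,\infty}^2 . \tag{5.2}$$

A beta integral gives the stated value of $V_\beta$. We have $A_0>0$ by (4.4), because $Y\ne0$ and $\chi\neq0$. We have $A_1>0$ because a nonzero element of $L_2(0,\infty)$ is not a polynomial.

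**Proof of Theorem 1.2.** (a) At scale $h(u_i)$, the contribution of $\varepsilon_i$ to $\hat g$ is $\varepsilon_i\{nh(u_i)f(u_i)\}^{-1}\kappa_{t_i}$. The errors are uncorrelated, so the variance is

$$\frac{s_n}n\sum_i\frac{\sigma^2(u_i)+o(1)}{f(u_i)^2}\,h(u_i)^{-2\beta-1}\,\|\kappa_{t_i}\|_{*,L}^2 .$$

The last factor is bounded, and it tends to $V_\beta$ uniformly for $u_i$ in compact subsets of $(0,1)$. By IV, $F_n\to F$ weakly. This proves (a).

(b) Integrate the right side of the identity in (2.3) by parts $j$ times. The boundary terms vanish, by the hypothesis on $g$ or by the constraints on $z$. Split $g^{(k+j)}$ as in (3.2), now with $x>\frac12$, and integrate the low frequency part once more. This gives

$$\mathcal A(b,z)=\pm h^{m+j}\Big\{g^{(k+j)}(0)z^{(k-1-j)}(L)-g^{(k+j)}(1)z^{(k-1-j)}(0)+o(1)\|z\|_E\Big\}.$$

The second term vanishes for the constrained estimator. The remainder contributes $o(h^\nu)$ to the squared loss.

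Consider the term belonging to the endpoint $u_0$, and rescale by $h(u_0)$. Its coefficient becomes $\pm h(u_0)^{m+j}g^{(k+j)}(u_0)$. By (2.1) and (5.2), its representer has squared loss

$$\{A_{u_0}+o(1)\}\,g^{(k+j)}(u_0)^2h(u_0)^\nu .$$

The two profiles are square integrable and their centers separate to infinity, so the cross term is $o(h^\nu)$.

(c) We work in the original variables. Let

$$\mathcal A_n(v,z)=\langle Kv,Kz\rangle_n+\lambda\langle v^{(k)},z^{(k)}\rangle,\qquad \|z\|_\lambda^2=\|Kz\|^2+\lambda\|z^{(k)}\|^2 .$$

Put $\Psi=g^{(2k)}(0)(\pi u)^{-1/2}+\psi$, so that $K^*\Psi=g^{(2k)}$. After $k$ integrations by parts, the normal equation says that $\pm(E\hat g-g)/\lambda$ represents $z\mapsto\int\Psi Kz$ with respect to $\mathcal A_n$.

For $\zeta\in C_c^\infty(0,1)$, the function $v=K^{-1}\zeta$ belongs to $\mathcal X$, and

$$\mathcal A_n(v,z)-\int\Psi Kz=\int\zeta Kz\,d(F_n-F)+\int(f\zeta-\Psi)Kz+\lambda\langle v^{(k)},z^{(k)}\rangle . \tag{5.3}$$

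If $g^{(2k)}(0)=0$, take a fixed $\zeta$ close to $\psi/f$ in $L_2$. By (5.1), the right side of (5.3) is at most $\{\|f\zeta-\psi\|+o(1)\}\|z\|_\lambda$. Coercivity shows that $K$ applied to the representer converges to $\psi/f$ in $L_2$.

If $g^{(2k)}(0)\ne0$, take

$$\zeta(u)=\frac{g^{(2k)}(0)}{f(0)\sqrt{\pi u}}\,\vartheta(u/h-1)\,\vartheta(2-4u).$$

Then

$$\|\zeta\|^2\sim\frac{g^{(2k)}(0)^2}{\pi f(0)^2}\log\frac1h,\qquad h^i\|\zeta^{(i)}\|=O(1)\quad(i\ge1).$$

Interpolation gives $\lambda\|v^{(k)}\|^2=O(1)$. Continuity of $f$ gives $\|f\zeta-\Psi\|_{L_2(h,1)}=o(\|\zeta\|)$. By (2.2) and Lemma 2.1,

$$\int_0^h|\Psi Kz|\lesssim h^{1/2}\|Kz\|_\infty\lesssim\|z\|_\lambda .$$

Together with (5.1), these bounds show that (5.3) is $o(\|\zeta\|)\|z\|_\lambda$. So the representer is within $o(\|\zeta\|)$ of $v$ in $\|\cdot\|_\lambda$, which proves (c). Q.E.D.

**Proof of Theorem 1.3.** (a) Let $L\to\infty$ in Lemma 4.2. It shows that, among functions on $(0,\infty)$ with initial vector $q$, the least value of $\|\cdot\|_E^2$ is $q'Pq$, attained by $v_q$. Apply this lower bound to the dilation $x^{1/2-k}v_q(xt)$, whose initial vector is $(x^{-i-1/2}q_i)$. We get

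$$x^{-2m}\|I^\alpha v_q\|^2+\|v_q^{(k)}\|^2\ge\sum_{i,l}x^{-i-l-1}P_{il}q_iq_l ,$$

with equality at $x=1$. Differentiating there,

$$2m\|I^\alpha v_q\|^2=\sum_{i,l}(i+l+1)P_{il}q_iq_l .$$

With $Pq=e_j$, this gives $A_1=(2j+1)(P^{-1})_{jj}/(2m)$. Cauchy's determinant, in the form

$$\det\Big[\frac1{\sin(x_i+x_l)}\Big]=\frac{\prod_{i<l}\sin^2(x_i-x_l)}{\prod_{i,l}\sin(x_i+x_l)},\qquad x_i=(i+\tfrac12)\gamma,$$

evaluates $(P^{-1})_{jj}$ as a ratio of determinants and gives the stated product. For $j=0$ the product telescopes, and $\sin k\gamma=\cos\alpha\gamma$.

Next, $A_0=\|Y\|^2$, with $Y$ as in (4.4). The substitution $\xi\mapsto1/\xi$ in Parseval's integral turns this into $\|I^\alpha v_{e_j}\|^2$. By the identity above, this equals $(2j+1)P_{jj}/(2m)$.

(b) We use the integral

$$\frac1{2\pi}\int\frac{|\xi|^{x-1}d\xi}{1+|\xi|^{2m}}=\frac1{2m\sin x\gamma},\qquad0<x<2m .$$

Let $q=P^{-1}e_0$ and write $|R_q(\mathrm i\xi)|^2=\sum_{l<k}\rho_l\xi^{2l}$. Since $v_q$ has transform $p^\alpha R_q/B$,

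$$A_1=\frac1{2m}\sum_{l<k}\frac{\rho_l}{\sin(2\alpha+2l+1)\gamma}. \tag{5.4}$$

For $A_0$, let $\Pi=\sum_{l\le k}a_l(-p)^l$. On $t>0$, the function $D_-^\alpha U_0$ is square integrable. By (4.4), its $k$th derivative is $\pm\chi$, where $\chi$ has transform $(1-1/B)/p$. Its own transform must therefore be $\pm p^{-k-1}(1/B-\Pi)$, since no other choice of polynomial is square integrable at $0$. Thus

$$A_0=\frac1{2\pi}\int\frac{(1/B-\Pi)(1/\bar B-\bar\Pi)}{\xi^{2k+2}}\,d\xi,\qquad p=\mathrm i\xi . \tag{5.5}$$

Suppose first that $\alpha>\frac12$. The numerator in (5.5) equals

$$-\frac{|\xi|^{2m}}{1+|\xi|^{2m}}+\operatorname{Re}W,\qquad W=1-2\bar\Pi/B+\Pi\bar\Pi .$$

The first term contributes $-1/\{2m\sin(2k+1)\gamma\}$.

By Lemma 4.1(ii), $W=W_0+O(|p|^x)$ at $0$, where $x>2k+1$ and $W_0$ is a polynomial of degree at most $2k+1$. The polynomial $W_0$ is odd, because the numerator in (5.5) is $O(\xi^{2k+2})$. By Lemma 4.1(iii), its coefficient of $p^{2k+1}$ is $2(-1)^kP_{kk}$.

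The function $H=(W-W_0)/p^{2k+2}$ is analytic in the right half-plane and integrable at $0$. At infinity it equals $2(-1)^{k+1}P_{kk}/p+O(|p|^{-2})$. Closing the contour gives

$$\frac1{2\pi}\int\operatorname{Re}H(\mathrm i\xi)\,d\xi=(-1)^{k+1}P_{kk}.$$

Since $\operatorname{Re}W/\xi^{2k+2}=(-1)^{k+1}\operatorname{Re}H$, the second term contributes $P_{kk}$. This proves the formula for $\alpha>\frac12$.

Finally, (4.1) is holomorphic in $\gamma$ near each real value under consideration, and the contour estimates are locally uniform in $\gamma$. Since $k+1<2m$, the integrand in (5.5) is bounded locally uniformly by $C(1+\xi^2)^{-1}$. Hence $A_0$ is real analytic for $0<\alpha<1$, and the identity

$$A_0\sin(2k+1)\gamma=c_k^2-1/(2m)$$

holds throughout that interval. Q.E.D.

## 6. Abel's kernel and stereology.

Let $\alpha=\frac12$ and $k=2$, so that $\gamma=\pi/5$. Take the loss $\|e\|$ and $j=0$. Solving $Pq=e_0$ gives $R_q=-\frac12(\tan\gamma+\sqrt5\,p)$. Theorems 1.2 and 1.3, with l'Hôpital's rule for $A_0$, yield

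$$A_0=\frac1{5\pi}+\frac4{25}\Big(\frac1{\sin2\gamma}+\frac2{\sin\gamma}\Big)\approx0.7763,$$

$$A_1=\frac1{20}\Big(\frac{\tan^2\gamma}{\sin2\gamma}+\frac5{\sin\gamma}\Big)\approx0.4531,\qquad V_{1/2}=\frac3{25\sin2\gamma}\approx0.1262 .$$

In the model of NC, Section 5, the areas of the circles seen in a plane section of area $S$ form a Poisson process on $[0,1]$ with intensity $S\,Kg$. Here $g\ge0$ is a constant multiple of the intensity of the equatorial areas of the spheres. Use $n$ equal bins with midpoints $u_i$, and let $y_i$ be $n/S$ times the count in the $i$th bin.

**Corollary 6.1.** *Let $g\in\mathcal G^s$ with $s>\frac52$. Suppose that $S\to\infty$, $n\ge S^{1/2}$ and $\lambda\asymp S^{-5/7}$. Then*

$$E\|\hat g-g\|^2=C_1\lambda+C_2S^{-1}\lambda^{-2/5}+o(S^{-5/7}),$$

*where $C_2=V_{1/2}\int_0^1Kg$, and $C_1=A_0g''(0)^2+A_1g''(1)^2$ for the free estimator, $C_1=A_0g''(0)^2$ for the constrained one. If $C_1>0$, the leading terms are minimized at $\lambda^*=\{2C_2/(5C_1S)\}^{5/7}$, with value $\frac72C_1\lambda^*$.*

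**Proof.** The centered data satisfy III with $s_n=1/S$ and $\sigma^2=Kg$. Assumption IV holds with $f=1$, since $h\asymp S^{-1/7}$ and $nh\to\infty$.

The mean of $y_i$ is a bin average of $Kg$ rather than a point value. Since $(Kg)'(u)=O((1-u)^{-1/2})$, the mean square of the differences is $O(n^{-2}\log n)$. By Lemma 2.3(ii) and (2.1), they change $\hat g$ by a function of squared norm

$$O(h^{-1}n^{-2}\log n)=o(S^{-5/7}).$$

The result now follows from Theorem 1.2(a) and (b). Q.E.D.
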